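# The cost of gossip in distributed stochastic bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Szörényi et al. (2013) showed that $N$ peers who gossip with two random neighbors per round can play a $K$-armed stochastic bandit with logarithmic total regret, up to an additive term $O(N\log N)$. We determine how small this term can be on each instance. For gaps $\Delta_1,\dots,\Delta_K$, let

$$\Phi=\ln\frac{K}{\sum_i K^{-\Delta_i}}+\frac1K\sum_i\Delta_i\ln\frac e{\Delta_i}.$$

For $K\le N$ and Bernoulli means in $[0.1,0.9]$, every algorithm without shared randomness accumulates regret $\Omega(N\Phi)$ under some labelling of the arms. This holds even if messages are unbounded and the set of means is known. For $K\le N/\ln^3N$, one algorithm that knows no gaps has regret $O\big(N\Phi+\sum_{\Delta_i>0}\ln(NT)/\Delta_i\big)$ at every horizon $T$.

We also find the leading constant for the evenly spaced means used in the experiments of Szörényi et al. If $K\le N/\ln^3N$ and $\ln K\le T\le N^{\ln N}$, the optimal regret under the worst labelling is $0.9\,N\ln\ln K+O(N)$. A shared random seed reduces it to $O(N)$.

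## 1. Introduction

When many peers learn the same bandit problem, they can divide the exploration among themselves. They cannot divide the cost of the first rounds, in which every peer has to act on very little information. This cost is proportional to the size of the network. On a fixed instance it exceeds the usual logarithmic regret until the horizon is exponential in the number of peers. The goal of this paper is to determine that cost in the peer-to-peer (P2P) model of Szörényi et al. (2013).

### 1.1. Multi-armed bandits

There are $K\ge2$ arms with rewards in $[0,1]$ and means $\mu_1\ge\dots\ge\mu_K$, not all equal. The gaps are $\Delta_i=\mu_1-\mu_i$, and $\Delta_{\min}$ is the smallest positive gap. We write

$$\Lambda=\sum_{i:\Delta_i>0}1/\Delta_i\ \ge 1 .$$

For Bernoulli means bounded away from 0 and 1, every consistent algorithm has regret $\Omega(\Lambda\ln T)$ as $T\to\infty$ (Lai & Robbins, 1985).

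A learner refers to arms by *labels* $a\in[K]$. An unknown bijection $\pi$, the *labelling*, maps labels to arms. A lower bound for a particular vector of means must let $\pi$ vary, because an algorithm could otherwise have the best label built in.

### 1.2. P2P networks

We use the PerfectOverlay model of Szörényi et al. There are $N$ peers with addresses $1,\dots,N$. They know $N$, $K$ and the round number, and they have independent private random seeds.

At the end of each round, every peer composes a message. The next round begins by drawing a fresh, uniformly random, simple 2-regular graph on the peers. Each peer receives the messages of its two neighbors and learns nothing else about the graph. It then pulls one label and observes an independent reward.

### 1.3. P2P stochastic bandits and our results

Let $R_T(\pi)$ be the expected sum of the gaps of all $NT$ pulls in the first $T$ rounds, and let $\bar R_T=\max_\pi R_T(\pi)$. Writing $\langle\cdot\rangle$ for the average over the $K$ arms, define

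$$F(\lambda)=-\ln\langle e^{-\lambda\Delta_i}\rangle,\qquad H=\langle\Delta_i\ln(e/\Delta_i)\rangle,\qquad \Phi=F(\ln K)+H .$$

Optimal arms contribute 0 to $H$.

Theorem 1 shows that every algorithm has $\bar R_T=\Omega(N\Phi)$, provided that $K\le N$, the arms are Bernoulli with means in $[0.1,0.9]$, and $T\ge\ln(eK/\Delta_{\min})$. Theorem 2 gives an algorithm with $\bar R_T=O(N\Phi+\Lambda\ln(NT))$ when $K\le N/\ln^3N$. We always have $\Phi\le1+\ln K$. Three examples follow.

| Instance | Order of $\Phi$ |
|---|---|
| One best arm, all other gaps equal to $\Delta$ | $\Delta\ln(K/\Delta)$ |
| Half of the arms optimal, the others with gap $\Delta$ | $\min\{1,\Delta\ln(K/\Delta)\}$ |
| Many means, evenly spaced in $[0.1,0.9]$ | $\ln\ln K$ |

So the term $N\log N$ of Szörényi et al. is unavoidable when, for instance, $K=\sqrt N$ and one arm leads by a constant. On the third family, which they simulate with $K=10$, it is far from optimal. There Theorem 12 gives the optimum as $0.9\,N\ln\ln K+O(N)$, for $K\le N/\ln^3N$ and $\ln K\le T\le N^{\ln N}$.

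Szörényi et al. attribute their additive term to the time needed to spread information. Theorem 12 exhibits a different obstacle, since a shared seed lowers the regret to $O(N)$ without making communication any faster. Without a seed, the peers cannot agree on which arms to test. We show that after $t\le c\ln K$ rounds, a peer has typically seen at most $t$ samples of any arm worth playing, although it may have seen about $3^t$ samples in total.

### 1.4. Related research

The closest work is Szörényi et al. (2013), whose algorithm needs a known lower bound on the gaps. Martínez-Rubio et al. (2019) obtain the term $\Lambda\ln(NT)$ on fixed graphs. Their additive term is $N\ln N\sum_i\Delta_i$ times a spectral factor. Chawla et al. (2020) and Newton et al. (2021) let agents gossip arm recommendations, and the latter attain the optimal coefficient of $\ln T$. Madhushani et al. (2021) prove minimax lower bounds on fixed graphs. To our knowledge, no earlier work determines the additive term instance by instance.

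Imitation dynamics for bandits were studied by Celis et al. (2017) and by Lazarsfeld & Alistarh (2023). The latter prove per-agent regret $O(\log K+\log^3N)$ for constant means, in a model where agents that pull the same arm in a round see the same reward. Our algorithm starts with their adoption rule. What we add is an analysis in terms of $F$, with no additive error from the finite population. We also use gossip averaging (Kempe et al., 2003; Jelasity et al., 2005), delayed use of averaged rewards (Szörényi et al., 2013), and phased elimination (Auer & Ortner, 2010). The rule in Section 4 is related to the success-run strategies of Berry et al. (1997) and to the one-arm "slim" heuristic of Szörényi et al.

Optimality up to relabelling is a standard benchmark in best-arm identification (Chen & Li, 2016). Exchanging two arms is a known lower-bound device (Simchowitz et al., 2017). Those works average over uniformly random labellings. That cannot work here, because a random labelling would itself act as a shared seed. We instead obtain the hard distribution from Brouwer's theorem. Chase et al. (2023) earlier used a fixed-point theorem to find inputs on which independent runs of a learner disagree. The difficulty of agreeing on one of many good items also appears in Goldwasser et al. (2021).

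## 2. P2P-Imitate: a peer-to-peer imitation and elimination algorithm

Each peer first replaces a reward $\xi$ by a Bernoulli($\xi$) draw, so we may assume that rewards are 0 or 1. For a set $A$ of labels, a vector $v$ and $\gamma>0$, put

$$\mathrm{Near}(A,v,\gamma)=\{a\in A: v_a\ge\max_{a'\in A}v_{a'}-3\gamma\}.$$

Time is divided into *stages* $r=0,1,\dots$. Stage $r$ ends with round $T_r=N^{2^{r+1}}$ and uses the parameters $\ell_r=\ln T_r$ and $\tau_r=\lceil10\ell_r\rceil$. A stage consists of *epochs*, the last of which may be cut short. An epoch has an active set $A$ and a batch size $b\ge K$, and it proceeds in three steps.

1. **Collect.** During $\lceil b/N\rceil$ rounds, the first $b$ pulls, ordered by round and address, go cyclically to the labels in $A$. Label $a$ receives $n_a\in[b/(2|A|),\,2b/|A|]$ pulls, with empirical mean $\hat\mu_a$.
2. **Mix.** Peer $j$ sets $v_{j,a}$ to $N/n_a$ times its own total reward from $a$ in this batch. The average of $v_{j,a}$ over peers is then $\hat\mu_a$. In each of the next $\tau_r$ rounds, every peer replaces its vector by the mean of its own and its two neighbors' vectors.
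3. **Eliminate.** Each peer rounds $v_{j,a}$ to the nearest multiple of $1/n_a$. Its next active set is $\mathrm{Near}(A,v_j,\gamma)$, where $\gamma=\sqrt{5|A|\ell_r/b}$.

Stage 0 opens with a *warm-up* epoch with $A=[K]$ and $b=N$. Its radius is $\gamma_*=\sqrt{10K\ln N/N}$. The following epochs have $b=N\tau_0,2N\tau_0,4N\tau_0,\dots$. Each stage $r\ge1$ restarts from $A=[K]$ and uses $b=K\tau_r,2K\tau_r,4K\tau_r,\dots$.

Pulls outside the batches are called *idle*, and their rewards do not enter $v$. With $S=\lceil6\log_3K\rceil$, they are chosen as follows.

- **(a) Warm-up, mixing rounds $s\le S$.** Pick one of the two neighbors at random. If its last reward was 1, copy its last label with probability $1/50$. If no label is copied, repeat one's own last label.
- **(b) Warm-up, mixing rounds $s>S$.** Pull a uniform label from $\mathrm{Near}([K],v_j,\gamma_*+3^{-s/4})$.
- **(c) Epochs with $b\ge N\tau_r$.** Pull a uniform label from $A$.
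- **(d) The remaining epochs, all in stages $r\ge1$.** Repeat a uniformly chosen one of one's own pulls from stage 0.

A message contains $O(K)$ numbers, as in the algorithm of Szörényi et al.

## 3. Analysis

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line, and $N$ exceeds a universal constant.

**Theorem 1.** *Let $K\le N$, let the arms be Bernoulli with means in $[0.1,0.9]$, and let $T\ge\ln(eK/\Delta_{\min})$. Every algorithm in the model of Section 1.2 satisfies*

$$\bar R_T\ge cN\Phi .$$

*The algorithm may depend on $(\mu_1,\dots,\mu_K)$ and may send messages of any length.*

**Theorem 2.** *Let $K\le N/\ln^3N$. For all reward distributions on $[0,1]$ and all $T$, P2P-Imitate satisfies*

$$\bar R_T\le C\big(N\Phi+\Lambda\ln(NT)\big).$$

Together these identify the regret per peer of a large network.

**Corollary 3.** *Fix Bernoulli means in $[0.1,0.9]$, and let $N,T\to\infty$ with $\ln T=o(N)$. The infimum of $\bar R_T/N$ over all algorithms eventually lies between $c\Phi$ and $C\Phi$.*

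The function $F$ is concave and increasing, and $F(0)=0$. Hence

$$\min(1,\theta)F(\lambda)\le F(\theta\lambda)\le\max(1,\theta)F(\lambda)\qquad(\theta,\lambda>0).\tag{1}$$

### 3.1. The lower bound

We work under the assumptions of Theorem 1. A *node* is a pair (peer, round). For $t\ge2$, the children of $(j,t)$ are $(j,t-1)$, $(j_1,t-1)$ and $(j_2,t-1)$. Here $j_1,j_2$ are the neighbors of $j$ in round $t$, listed in random order. The *cone* of a node consists of the node and its descendants. We may assume that peers forward everything they know. The label pulled at a node is then a function of the addresses, seeds and rewards in the ternary tree obtained by unrolling its cone.

By *the cone of height $t$* we mean the cone of $(j,t)$ for a uniformly random peer $j$. The expected gap at its root is the regret per peer in round $t$.

Given the graphs, the root and the seeds, the probability of a transcript of labels and rewards below the root is a product of Bernoulli likelihoods, one for each distinct node. The next lemma uses only this fact and the size of the cone.

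**Lemma 4.** $\bar R_T\ge cNH$.

*Proof.* Draw $\pi$ uniformly. Let $P_i$ be the probability that the root of the cone of height $t$ pulls arm $i$, and let $r_t=\sum_iP_i\Delta_i$. At most $n=(3^t-3)/2$ nodes lie below the root.

Suppose that $20n\Delta_i\le1$ and $\Delta_k\le\Delta_i$. Exchanging arms $i$ and $k$ multiplies the likelihood of each reward by at least $1-10\Delta_i$. It therefore multiplies the likelihood of a transcript by at least $1-10n\Delta_i\ge1/2$, so $P_i\ge P_k/2$. This gives

$$1\le2KP_i+\sum_{k:\Delta_k>\Delta_i}P_k,\qquad\text{and hence}\qquad \Delta_i\le2KP_i\Delta_i+r_t .$$

Summing over such $i$ and dividing by $K$ yields $\langle\Delta_i\mathbf 1\{20n\Delta_i\le1\}\rangle\le3r_t$.

A suboptimal arm $i$ meets the condition in the first $\lfloor\log_3(3+1/(10\Delta_i))\rfloor$ rounds. This number lies between $c\ln(e/\Delta_i)$ and $\ln(e/\Delta_i)\le T$. Summing over $t$ proves the lemma. □

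For the term $F(\ln K)$, set

$$L=\lfloor\tfrac1{16}\log_3K\rfloor,\qquad m=3^L,\qquad G_t=\frac{\sum_i\Delta_i\mu_i^t}{\sum_i\mu_i^t}.$$

Thus $N\ge K\ge m^{16}$, and a cone of height at most $L$ has fewer than $m/2$ nodes. The quantity $G_t$ is the expected gap of a uniformly drawn arm, given that it has succeeded $t$ times in a row.

**Proposition 5.** *If $L\ge2$, then $\bar R_L\ge(1-3/m)\,N\sum_{t=0}^{L-1}G_t$.*

We need two lemmas. Call a cone *proper* if the leaves of its unrolled tree are distinct peers. All nodes of the unrolled tree are then distinct.

**Lemma 6.** *The cone of height $t\le L$ is proper with probability at least $1-m^2/N$. Its leaf addresses can be coupled with independent uniform addresses so that, with probability at least $1-m^2/N$, the two sequences coincide and have no repetition.*

*Proof.* In one round, the closed neighborhoods of two given peers intersect with probability at most $4/(N-1)$. Expose the graphs from round $t$ downwards. A repetition occurs with probability at most $\sum_{s=0}^{t-2}2\cdot9^s/(N-1)\le m^2/N$. Independent addresses also repeat with probability at most $m^2/N$. By symmetry, both sequences are uniform over sequences of distinct peers once we condition on having no repetition. □

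The next lemma constructs the hard labelling. The idea is to put bad, nearly identical arms on all labels that the algorithm pulls often. Doing so changes which labels it pulls often, and this is why a fixed point is needed.

**Lemma 7.** *Let $L\ge2$. For every algorithm there are a set $B$ of arms and a distribution of $\pi$ with the following properties.*

1. *The distribution is invariant under exchanging two arms outside $B$.*
2. *Let $0\le t<L$ and $i\notin B$. With probability at least $1-2/m$, two things hold in the cone of height $t+1$. First, arm $i$ is pulled nowhere. Second, the root's arm lies in $B$ or is pulled at most $t$ times below the root.*
3. *Either $B=\emptyset$, or $B$ consists of the $m^9$ worst arms and $\bar R_L\ge N\Delta_K/(4m^4)$.*

*Proof.* Split the $m^9$ worst arms into $m^5$ consecutive blocks of size $m^4$. In some block the means differ by at most $m^{-5}$. Call its arms *decoys*, and let $\mu_\circ$ be the mean of one of them.

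*An ideal experiment.* Given $q\in[0,1]^K$, *mark* each label $a$ independently with probability $q_a$. Give every marked label the mean $\mu_\circ$. Give every unmarked label the mean of an independent, uniformly random arm.

Run the algorithm on a complete ternary tree whose leaves have independent uniform addresses and independent seeds. An internal node belongs to the peer of its first child. On inputs that cannot occur in the network, extend the algorithm arbitrarily.

Let $p_a(q)$ be the probability that label $a$ is pulled somewhere in the tree of height $L$. A subtree is a copy of the experiment with smaller height, so $p_a(q)$ also bounds the corresponding probability for all smaller heights.

*The fixed point.* Each $p_a$ is a polynomial in $q$, and $\sum_ap_a\le m$. By Brouwer's theorem there is a $q\in[0,1]^K$ with

$$q_a=\min\{1,\max\{0,m^3p_a(q)-1\}\}\quad\text{for all }a .$$

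Fix this $q$. If $q_a>0$, then $p_a>m^{-3}$, so fewer than $m^4$ labels can ever be marked. Call $a$ *light* if $q_a<1$. A light label has $p_a<2m^{-3}$.

*Disjoint subtrees rarely share a light label.* Consider two sibling subtrees. Run the first one, and let $U$ be the set of light labels that it pulls. Given this run, the light labels outside $U$ still have independent means with their original distributions. Labels that are not light have the fixed mean $\mu_\circ$. So the second subtree behaves like an independent copy of the experiment up to the moment it first chooses a label in $U$.

It follows that the two subtrees share a light label with probability at most

$$\mathbb E\sum_{a\in U}p_a\le\sum_{a\text{ light}}p_a^2\le2m^{-2}.$$

There are fewer than $m/2$ sibling pairs. With probability at least $1-1/m$, no pair shares a light label, and then each light label is pulled at most once per level.

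*The real distribution.* Mark labels according to $q$. Assign distinct decoys to the marked labels in a fixed order, and assign all remaining arms to the remaining labels by a uniform bijection. Let $B=\emptyset$ if $q=0$, and otherwise let $B$ be the set of the $m^9$ worst arms. Property 1 is immediate.

We couple a real cone of height at most $L$ with the ideal tree. Use the same marks, couple the addresses by Lemma 6, and use the same seeds. Process the nodes in order of time, revealing the arm of an unmarked label at its first pull.

The real arm so revealed is uniform on at least $K-m^4-m$ arms. It can therefore be coupled with the ideal one with error at most $(m^4+m)/K$. A reward of a marked label can be coupled with error at most $m^{-5}$. The coupling fails with probability at most

$$\frac{m^2}N+\frac m2\Big(\frac{m^4+m}K+m^{-5}\Big)\le m^{-4}.\tag{2}$$

*Property 2.* Revealing arms in the same way shows that a given $i\notin B$ is pulled in the real cone with probability at most $m/(K-m^4-m)\le m^{-4}$. If the root's arm is outside $B$, then its label is unmarked and hence light. So Property 2 fails with probability at most $1/m+2m^{-4}\le2/m$.

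*Property 3.* Suppose that $q_a>0$ for some $a$. By (2), there is a fixed labelling $\pi$ under which the cone of height $L$ pulls $a$ with probability at least $m^{-3}/2$. Let $a'$ be the label of arm $K$ under $\pi$, and let $\pi'$ be $\pi$ with the arms of $a$ and $a'$ exchanged.

Under $\pi$ and $\pi'$, the cone evolves identically up to and including its first choice of a label in $\{a,a'\}$. Under one of these two labellings, it therefore pulls arm $K$ with probability at least $m^{-3}/4$. Each node lies in the cones of at most $m$ roots from round $L$. Hence the network pulls arm $K$ at least $N/(4m^4)$ times in expectation during the first $L$ rounds. □

*Proof of Proposition 5.* Draw $\pi$ as in Lemma 7 and fix $0\le t<L$. Let $I$ be the arm at the root of the cone of height $t+1$, and put $w_i=\mu_i^t/\sum_k\mu_k^t$. For distinct $i,k\notin B$, define

$$Q(i,k)=\mathbb P\big(I=k;\ \text{below the root, $k$ is pulled at most $t$ times and $i$ is not pulled}\big).$$

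Suppose that $\mu_i\le\mu_k$. Exchanging the two arms turns a transcript counted in $Q(i,k)$ into one counted in $Q(k,i)$. If the root's label had $s$ successes and $f$ failures, with $s+f\le t$, the likelihood is multiplied by

$$\Big(\frac{\mu_i}{\mu_k}\Big)^s\Big(\frac{1-\mu_i}{1-\mu_k}\Big)^f\ge\Big(\frac{\mu_i}{\mu_k}\Big)^t .$$

By Property 1, $w_kQ(k,i)\ge w_iQ(i,k)$. Since $\Delta_i\ge\Delta_k$, grouping terms in pairs gives

$$\sum_{i\ne k}w_iQ(i,k)(\Delta_k-\Delta_i)\ge0.\tag{3}$$

Here and in the next display, $i$ and $k$ range over arms outside $B$. Every gap in $B$ is at least every gap outside $B$. Using $\sum_iw_i\le1$, then (3), and then Property 2, we obtain

$$\begin{aligned}
\mathbb E\Delta_I&\ge\sum_iw_i\Big(\Delta_i\,\mathbb P(I\in B)+\sum_{k\ne i}Q(i,k)\Delta_k\Big)\\
&\ge\sum_iw_i\Delta_i\Big(\mathbb P(I\in B)+\sum_{k\ne i}Q(i,k)\Big)\ \ge\ (1-2/m)\sum_iw_i\Delta_i .
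\end{aligned}$$

If $B=\emptyset$, the last sum equals $G_t$, and summing over $t$ finishes the proof.

Otherwise the arms in $B$ have the smallest weights, so their total weight is at most $m^9/K\le m^{-7}$. Summing over $t$ gives

$$\bar R_L/N\ge(1-2/m)\sum_{t<L}G_t-Lm^{-7}\Delta_K .$$

By Property 3, the subtracted term is at most $4Lm^{-3}\bar R_L/N\le\bar R_L/(mN)$. The claim follows because $(1-2/m)/(1+1/m)\ge1-3/m$. □

*Proof of Theorem 1.* If $L\le1$, then $K$ is bounded. Jensen's inequality gives $F(\ln K)\le\langle\Delta_i\rangle\ln K\le CH$, so Lemma 4 suffices.

Let $L\ge2$, and put $Z_t=\langle(\mu_i/\mu_1)^t\rangle$. Then

$$G_t=\mu_1(1-Z_{t+1}/Z_t).\tag{4}$$

The ratio $Z_{t+1}/Z_t$ lies in $[1/9,1]$, an interval on which $1-z\ge\frac13\ln(1/z)$. Also $\mu_i/\mu_1\le e^{-\Delta_i}$. Using (1) in the last step,

$$\sum_{t<L}G_t\ge\tfrac1{30}\ln(1/Z_L)\ge\tfrac1{30}F(L)\ge cF(\ln K).$$

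Since $T\ge L$, Proposition 5 and Lemma 4 prove the theorem. □

### 3.2. The upper bound

We work under the assumptions of Theorem 2. Fix $\pi$ and identify labels with arms. Let $\rho(A)$ be the average gap over a set $A$, and let $\psi(\gamma)=\langle\min(\Delta_i,\gamma)\rangle$. The first lemma is the usual contraction property of gossip averaging.

**Lemma 8.** *A mixing round preserves the average $\bar v$ of the values $v_1,\dots,v_N$. In expectation, it multiplies $\sum_j(v_j-\bar v)^2$ by at most $1/3$.*

*Proof.* Each peer lies in three closed neighborhoods, which proves the first claim. For the second, assume $\bar v=0$. The new sum of squares is

$$\tfrac13\sum_jv_j^2+\tfrac19\sum_{j\ne j'}n_{jj'}v_jv_{j'},$$

where $n_{jj'}$ counts the closed neighborhoods containing both peers. By symmetry, $\mathbb En_{jj'}$ is the same for all pairs. Finally, $\sum_{j\ne j'}v_jv_{j'}=-\sum_jv_j^2\le0$. □

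**Lemma 9.** *Suppose that $A$ contains an optimal arm and that $|v_a-\mu_a|\le\gamma$ for all $a\in A$. Then $A'=\mathrm{Near}(A,v,\gamma)$ contains an optimal arm, and*

$$\rho(A')\le\frac{10}{|A|}\sum_{a\in A}\min(\Delta_a,\gamma).$$

*Proof.* The set $A'$ contains every $a\in A$ with $\Delta_a\le\gamma$, and it contains no arm with $\Delta_a>5\gamma$. If $|A'|\ge|A|/2$, use $\Delta_a\le5\min(\Delta_a,\gamma)$ on $A'$. Otherwise more than half of $A$ has gap above $\gamma$, so the right side is at least $5\gamma$. □

The next lemma covers everything except the opening rounds. We will use it again in Section 4.

**Lemma 10.** *Whatever rule is used in place of (a), the regret in rounds $S+2,\dots,T$ is at most*

$$C\big(NH+N\psi(\gamma_*)\ln N+\Lambda\ln(NT)\big).$$

*Proof.* *Failures.* Call a completed epoch *good* if $|\hat\mu_a-\mu_a|\le\gamma$ on $A$ and every peer's rounded vector equals $\hat\mu$. As long as the epochs of a stage are good, all peers hold the same active set, and it contains an optimal arm.

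Given that the earlier epochs of stage $r$ were good, the next one fails to be good with probability at most

$$2KT_r^{-5}+4b^2\cdot N^2K\,3^{-\tau_r}\le T_r^{-4}.$$

The first term comes from Hoeffding's inequality. The second comes from Lemma 8 and Markov's inequality: initially $\sum_jv_{j,a}^2\le N^2$, and an error below $1/(2b)$ is removed by rounding. For the final inequality we used $b\le NT_r$ and $N^2\le T_r$.

So stage $r$ contains a failure with probability at most $T_r^{-3}$. This contributes at most $1\le\Lambda$ to its expected regret. From now on we bound the contribution of the event that there is no failure.

*Rule (b).* In the warm-up, $0\le v_{j,a}\le2K$, so the initial mean square of each coordinate over the peers is at most $2K$. By Lemma 8, in mixing round $s$ a random peer has $\max_a|v_{j,a}-\hat\mu_a|>3^{-s/4}$ with probability at most $2K^23^{-s/2}$. These probabilities sum to at most $C/K$ over $s>S$. They cost at most $CN\Delta_K/K\le CNH$.

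For the other pulls, Lemma 9 bounds the expected gap by $10\psi(\gamma_*)+10\psi(3^{-s/4})$. Since $\sum_{s\ge1}\min(\Delta,3^{-s/4})\le C\Delta\ln(e/\Delta)$, rule (b) costs at most $CN(H+\psi(\gamma_*)\ln N)$.

*Batches and rule (c).* Number the epochs of stage $r$ by $h=0,1,\dots$, leaving out the warm-up. Let $A_h,b_h,\gamma_h$ be their parameters, and put $X_h=b_h\rho(A_h)$. The batch of epoch $h$ costs at most $2X_h$. If rule (c) applies, there are at most $N(\tau_r+1)\le2b_h$ idle pulls, which cost at most $2X_h$ in expectation.

We have $\min(\Delta,\gamma)\le\Delta/40+\Delta\mathbf 1\{\Delta\le40\gamma\}$. Together with Lemma 9, $b_{h+1}=2b_h$ and $b_h/|A_h|=5\ell_r/\gamma_h^2$, this gives

$$X_{h+1}\le\frac{X_h}2+\frac{100\ell_r}{\gamma_h^2}\sum_{i:\Delta_i\le40\gamma_h}\Delta_i .$$

Moreover $\gamma_{h+1}^2\le\gamma_h^2/2$, so $\sum_{h:\gamma_h\ge\Delta_i/40}\gamma_h^{-2}\le C/\Delta_i^2$ whenever $\Delta_i>0$. Therefore

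$$\sum_hX_h\le2X_0+C\ell_r\Lambda .$$

In stage 0, Lemma 9 gives $X_0\le10N\tau_0\psi(\gamma_*)$. In later stages, $X_0=\tau_r\sum_i\Delta_i\le\tau_r\Lambda$.

*Rule (d).* The first $S+1$ rounds cost at most $CN\ln N$ under any rule. With the bounds above, this shows that $R_{T_0}\le CN\Lambda\ln N$. One round of rule (d) costs at most $R_{T_0}/T_0$ in expectation, and stage $r$ has at most $2\tau_r\log_2N$ such rounds. As $T_0=N^2$, their total cost is at most $C\ell_r\Lambda$.

Finally, the numbers $\ell_r$ double from stage to stage. Their sum over the stages begun by round $T$ is at most $C\ln(NT)$. □

**Lemma 11.** *Under rule (a), the regret in rounds $1,\dots,S+1$ is at most $CNF(\ln K)$.*

*Proof.* Put $n=S+1$ and $\beta=N/(50(N-1))$. For the analysis, continue rule (a) for one extra round. Let $x_i(t)$ be the fraction of peers pulling arm $i$ in round $t$, and let $r_t=\sum_ix_i(t)\Delta_i$. Write $\mathbb E_t$ for expectation given the history up to these choices, but not their rewards.

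The neighbor $\nu_j$ that peer $j$ picks next is uniform over the other peers. Hence

$$\mathbb E_tx_i(t+1)=x_i(t)\,(1-\beta\Delta_i+\beta r_t).$$

Define $W_t=\sum_ix_i(t)(1-\beta\Delta_i)^{n+1-t}$ for $1\le t\le n+1$. Then $W_{n+1}=1$, and

$$\mathbb E_tW_{t+1}\ge(1+\beta r_t)W_t,\qquad 1-W_t\le\beta nr_t,\qquad W_t\ge(1-\beta)^n\ge cK^{-1/4}.\tag{5}$$

We next bound the variance of $W_{t+1}$. Write $1-W_{t+1}=Y=\frac1N\sum_jy_j$, where $y_j\in[0,1]$ is determined by the arm of peer $j$ in round $t+1$. Given the history, $y_j$ depends only on $\nu_j$, the reward of $\nu_j$, and a private coin.

Fix $j$. At most four peers $j'$ have $\nu_{j'}\in\{j,\nu_j\}$, and $j$ is one of them. Now take $j'\ne j$. Given $\nu_j$, symmetry shows that $\nu_{j'}$ equals any particular peer outside $\{j,j',\nu_j\}$ with probability at most $1/(N-3)$. Given two such picks, $y_j$ and $y_{j'}$ are independent. Thus

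$$\sum_{j'}\mathbb E_t[y_jy_{j'}]\le4\,\mathbb E_ty_j+\frac{N-1}{N-3}\,\mathbb E_ty_j\sum_{j'}\mathbb E_ty_{j'} .$$

Summing over $j$ and using (5) gives $\mathrm{Var}_tW_{t+1}\le C\,\mathbb E_tY/N\le C\beta nr_t/N$.

By Taylor's theorem and the last bound in (5),

$$\mathbb E_t\ln W_{t+1}\ge\ln\mathbb E_tW_{t+1}-C\sqrt K\,\mathrm{Var}_tW_{t+1}\ge\ln W_t+\beta r_t\Big(\frac12-\frac{Cn\sqrt K}N\Big).$$

The last bracket is at least $1/4$. Telescoping yields $\sum_{t\le n}\mathbb Er_t\le(4/\beta)\ln(1/W_1)$.

It remains to bound $W_1$. Let $z=\langle(1-\beta\Delta_i)^n\rangle\ge e^{-F(2\beta n)}$. Since $x_i(1)\in[1/(2K),2/K]$, we have $W_1\ge z/2$ and $1-W_1\le2(1-z)$. Use the first bound when $z<3/4$ and the second otherwise. In both cases

$$\ln(1/W_1)\le4\ln(1/z)\le4F(2\beta n),$$

and (1) completes the proof. □

*Proof of Theorem 2.* By Lemmas 10 and 11, it suffices to show that $\psi(\gamma_*)\ln N\le C\Phi$.

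Suppose first that $K\ge\sqrt N$. The assumption $K\le N/\ln^3N$ gives $\gamma_*\ln N\le4$. Hence

$$\psi(\gamma_*)\ln N\le4\langle\min(1,\Delta_i\ln K)\rangle\le C\langle1-K^{-\Delta_i}\rangle\le CF(\ln K).$$

If $K<\sqrt N$, then $\gamma_*\le N^{-1/5}$. The function $x\ln(e/x)$ increases on $(0,1]$, so

$$\min(\Delta,\gamma_*)\ln N\le5\min(\Delta,\gamma_*)\ln(1/\gamma_*)\le5\Delta\ln(e/\Delta).$$

Averaging over the arms gives $\psi(\gamma_*)\ln N\le5H$. □

## 4. P2P-Imitate.streak: the exact constant for evenly spaced means

Proposition 5 loses only a factor $1-3/m$. On the test problem of Szörényi et al., it is matched by replacing rule (a) with the following *streak rule*.

1. In the first mixing round, each peer pulls a uniformly random label. It records that label and its number of failures, which is 0 or 1.
2. In mixing rounds $2,\dots,L$, each peer compares its record with those of its two neighbors. It adopts the record with the fewest failures, breaking ties at random. It pulls that label and adds one to the count if the pull fails.
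3. In mixing rounds $L+1,\dots,S$, each peer keeps its label.

**Theorem 12.** *Let the arms be Bernoulli with $\mu_i=0.9-0.8(i-1)/(K-1)$. Suppose that $3\le K\le N/\ln^3N$ and $\ln K\le T\le N^{\ln N}$. Then the infimum of $\bar R_T$ over all algorithms is*

$$0.9\,N\ln\ln K+O(N).$$

*If the peers also share a random seed that is independent of the labelling, the infimum is $O(N)$. The implied constants are universal.*

*Proof.* Here $H\le1$, $\psi(\gamma_*)\ln N\le4$, and $\Lambda\ln(NT)\le CK\ln K\ln^2N\le CN$. By Lemma 10, any replacement of rule (a) leaves a regret of $O(N)$ outside the first $S$ mixing rounds. If $L\le1$, then $K$ and $S$ are bounded and both claims follow. Assume $L\ge2$.

*Lower bound.* Comparing the sum with an integral gives

$$Z_t=\frac98\cdot\frac{1-9^{-t-1}}{t+1}+O(1/K).$$

By (4), $G_t=0.9/(t+2)+O(9^{-t}+(t+1)/K)$ for $t<L$. Proposition 5 now gives

$$\bar R_T/N\ge0.9\ln L-O(1)=0.9\ln\ln K-O(1).$$

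*Upper bound.* We analyze the streak rule on a proper cone whose leaves lie in the first mixing round. By Lemma 6, this changes each expected gap by at most $m^2/N\le L^{-2}$.

The leaves hold independent uniform arms. Which record survives depends only on rewards and tie-breaks. Consequently, if a surviving record has $f$ failures in $t$ pulls, its arm has conditional distribution proportional to $\mu_i^{t-f}(1-\mu_i)^f$. When $f=0$, the next pull succeeds with probability at least $\langle\mu_i\rangle=1/2$.

Let $u_k(t)$ be the probability that a peer's record has at least $k$ failures after $t$ pulls. Then $u_1(1)=1/2$ and $u_k(1)=0$ for $k\ge2$. The three subtrees of a node are independent, so

$$u_1(t+1)\le\frac{1+u_1(t)^3}2,\qquad u_k(t+1)\le u_{k-1}(t)^3\quad(k\ge2).$$

By induction, $u_k(t)\le(2/3)^k$ for all $k$ and $t$. The failure count $f$ of the record adopted in mixing round $t+1$ satisfies the same tail bound.

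Suppose that $f\le t/20$. As a function of the gap $\Delta$, the log-likelihood is $(t-f)\ln(0.9-\Delta)+f\ln(0.1+\Delta)$. Its derivative is at most $-\lambda$, where $\lambda=(t-10f)/0.9$. The gaps have spacing $\delta=0.8/(K-1)$, so consecutive conditional probabilities have ratio at most $e^{-\lambda\delta}$. Comparison with a geometric distribution bounds the conditional expected gap by

$$\frac{\delta}{e^{\lambda\delta}-1}\le\frac1\lambda\le\frac{0.9}t\Big(1+\frac{20f}t\Big).$$

Averaging over $f$, the expected gap in mixing round $t+1\le L$ is at most $0.9/t+O(t^{-2})$. The first $L$ mixing rounds therefore cost at most $0.9\ln L+O(1)$ per peer. The next $S-L$ rounds cost $O(S/L)=O(1)$ per peer.

*Shared seed.* The peers use the seed to draw a common uniform ordering $a_1,\dots,a_K$ of the labels. In the first mixing round, each peer independently pulls $a_k$ with probability $\theta_k\propto k^{-2}$. Note that $\theta_k\ge1/(2k^2)$.

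A peer that pulled $a_k$ and received reward $\xi$ forms a second vector, with entry $\xi/\theta_k$ in coordinate $k$ and zeros elsewhere. Coordinate $k$ is an unbiased estimate of the mean of $a_k$, with variance at most $2k^2$. The peers average these vectors by gossip. By Lemma 8, after $s$ further rounds coordinate $k$ has mean square error at most $2k^2(3^{-s}+1/N)$ at a random peer.

In that round, each peer pulls the label with the largest estimate among the first $n=\min(s^2,K)$ labels. The best of these labels has expected gap at most $1/n$. The chosen one is worse by at most twice the largest estimation error. So the expected gap is at most

$$\frac1n+2\sqrt{2n^3(3^{-s}+1/N)}\le\frac1{s^2}+\frac1K+3s^3\big(3^{-s/2}+N^{-1/2}\big).$$

The sum of this bound over $s\le S=O(\ln K)$ is $O(1)$. □

## 5. Conclusions and further work

For Bernoulli means in $[0.1,0.9]$, the regret per peer of a large PerfectOverlay network under the worst labelling is of order $\Phi$, at horizons that grow subexponentially in $N$. One algorithm attains this order on every instance, with messages of $O(K)$ numbers and without knowing any gap. For evenly spaced means we also found the leading constant, and we showed that a shared seed removes the leading term.

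Our upper bound assumes $K\le N/\ln^3N$, and we have not treated $K$ closer to $N$. The lower bound is stated for means bounded away from 0 and 1. It also remains to find the leading constant for general vectors of means, and to carry the analysis over to overlays with random in-degrees, such as Newscast.
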